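\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{\textbf{Elementary Convergence Proofs for Sparse-Feedback\\ Linear-Quadratic Optimal Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The main result of Feng, Ni and Zhang on sparse-feedback linear-quadratic (LQ) control has three parts: an $\mathcal{O}(1/k)$ rate for the $\ell_1$ relaxation, an $\mathcal{O}(1/k^2)$ rate for a piecewise quadratic relaxation, and approximation and convergence theorems for the $\ell_0$-penalty. Each part was deduced from a general convergence theorem. We give short direct proofs. First, both rates follow from one completed square, because each iteration is a proximal ADMM step for a quadratic minorant of the penalty. Second, the approximation theorem follows from one decreasing chain of compact sets. Third, a four-point identity shows that every cluster point of the alternating algorithm is both a coordinatewise minimizer and a stationary point. The regularity hypothesis of the original theorem is not needed.
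\end{abstract}

\section{Introduction}

A zero entry in a feedback gain is a communication link that need not be built. It is therefore natural to add the number of nonzero entries to the LQ cost. Feng, Ni and Zhang \cite{FNZ} combine this penalty with a convex parameterization of stabilizing gains. They obtain convergence rates for two convex relaxations (Propositions 2 and 4 of \cite{FNZ}). For the $\ell_0$ problem itself, they prove that an exponential penalty approximates it in value and in minimizers (Theorem 3), and they describe the cluster points of an alternating algorithm for the approximate problem (Theorems 4 and 5).

The printed proofs of the first four statements check the hypotheses of theorems from \cite{LZ,RW,RHL}, where the work is done. This paper proves all five statements without those theorems and without any lemma of \cite{FNZ}.

\subsection{Related Works}

\noindent\textbf{1) Primal-dual splitting.}
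The rates in \cite{FNZ} come from Theorem 4.1 of Luo and Zhang \cite{LZ}. The pattern of their analysis appears in Lemma 3.1 and Theorem 3.1 of \cite{LZ}. The increment of a Lyapunov function is split into four terms, each term is estimated, and separate arguments then give feasibility and the decay of the parameters. Li and Lin \cite{LL} prove a nonergodic rate for a related method. Lu and Yang \cite{LY} give a short proof of ergodic rates for the alternating direction method of multipliers (ADMM). Our energy is the Lyapunov function of \cite{LZ}, rescaled and with the optimal multiplier removed. The square we complete is the one behind the classical ADMM proof \cite[Appendix A]{Boyd}. Quadratic minorants are standard in accelerated methods \cite{Nes}, and multiplier increments are summed to control the residual in \cite{LL}.

\smallskip
\noindent\textbf{2) Approximation of the $\ell_0$-penalty.}
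The exponential penalty was used by Bradley and Mangasarian \cite{BM}. Theorem 3 of \cite{FNZ} is derived from the theory of epi-convergence \cite[7.4, 7.32, 7.33]{RW}. The closest direct proof is that of Le Thi et al.\ \cite[Theorem 1]{LPLV}, which treats exact minimizers by passing to the limit coordinate by coordinate. We use instead the classical compactness argument behind Dini's theorem. Later work on the $\ell_0$ LQ problem \cite{FLN1,FLN2} studies other algorithms.

\smallskip
\noindent\textbf{3) Block coordinate methods.}
Theorem 4 of \cite{FNZ} rests on Theorem 2 of Razaviyayn, Hong and Luo \cite{RHL} on block successive upper-bound minimization (BSUM). That proof extracts successive subsequences and identifies their limits through uniqueness of the block minimizers. It then assumes regularity in the sense of Tseng \cite{Tseng} to reach stationarity. Uniqueness is known to be unnecessary for two blocks and a smooth objective \cite{GS}. Stationarity of cluster points is also known for reweighted $\ell_1$ methods, with the weights eliminated from the objective \cite{LWLY,YP}. From Theorem 1 of \cite{RHL} we borrow the idea of comparing each surrogate with the limiting objective value.

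\subsection{Contributions}

The theorems of \cite{LZ,RW,RHL} are more general than the LQ problem requires. Each simplification below uses one feature of this problem.

\textbf{1)} The penalized variable enters the constraint through an isometry. With the prescribed step size, its linearized update is then an exact ADMM update (Lemma \ref{lem:minorant}). Two inequalities and one identity replace the four-term analysis, and both rates are obtained together (Theorem \ref{thm:rate}).

\textbf{2)} The exponential penalties increase to the $\ell_0$-penalty. All three assertions of the approximation theorem can therefore be read from one intersection of sublevel sets, with no epi-limits (Theorem \ref{thm:approx}).

\textbf{3)} The two blocks of the alternating algorithm interact only through an inner product. This gives one inequality, valid at every iteration, whose limit contains both conclusions (Theorem \ref{thm:bsum}). Neither uniqueness nor regularity is used.

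Beyond elementary convexity and compactness, the only outside fact we use is the existence of a Lagrange multiplier under Slater's condition, which \cite{FNZ} and \cite{LZ} also rely on. As in the original statements, subproblems are solved exactly; the inner solver of \cite{FNZ} plays no role.

\smallskip
\textit{Notation.} All norms are Euclidean (Frobenius for matrices), and $^*$ on a linear map denotes its adjoint. The space of symmetric $p\times p$ matrices is $\mathbb{S}^p$, and $\|P\|_0$ counts the nonzero entries of $P$. We write $\mathbf{prox}_{\rho h}(Y)$ for the minimizer of $\rho h+\frac12\|\cdot-Y\|^2$. An $\epsilon$-minimizer of $H$ is a point where $H\le\inf H+\epsilon$.

Section \ref{sec:form} states the problem. Section \ref{sec:convex} treats the two convex relaxations, and Section \ref{sec:l0} treats the $\ell_0$-penalty. Section \ref{sec:ex} shows that a hypothesis left implicit in \cite{FNZ} cannot be dropped.

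\section{Problem Formulation}\label{sec:form}

Consider the system
\[
\dot x=Ax+B_2u+B_1d,\qquad z=Cx+Du,\qquad x\in\RR^n,\ u\in\RR^m,
\]
where $(A,B_2)$ lies in the convex hull of $(A_i,B_{2,i})$, $i=1,\dots,M$. With $p=n+m$, put
\[
W=\begin{bmatrix}W^{(1)}&W^{(2)}\\ W^{(2)\top}&W^{(3)}\end{bmatrix}\in\mathbb{S}^p,\qquad
R=\begin{bmatrix}C^\top C&0\\0&D^\top D\end{bmatrix},
\]
\[
\Theta_i(W)=A_iW^{(1)}+W^{(1)}A_i^\top+B_{2,i}W^{(2)\top}+W^{(2)}B_{2,i}^\top+B_1B_1^\top,
\]
and define the closed convex sets
\[
\cC=\{W\succeq0:\ \Theta_i(W)\preceq0\text{ for all }i\},\qquad
\cX=\{W\in\cC:\ W^{(1)}\text{ is diagonal}\}.
\]
For $W\in\cX$, the gain $W^{(2)\top}(W^{(1)})^{-1}$ has the zero pattern of $W^{(2)\top}$. The problem of \cite{FNZ} is, for a given $\gamma>0$,
\begin{equation}\label{l0}
\min_{W\in\cX}\ H(W)=\ip RW+\gamma\|W^{(2)}\|_0 .
\end{equation}
We need only the following part of the standing assumptions of \cite{FNZ}.

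\begin{assumption}\label{ass:slater}
$D^\top D\succ0$, and some $W\in\cX$ satisfies $W\succ0$ and $\Theta_i(W)\prec0$ for all $i$.
\end{assumption}

\section{Convex Relaxations and Acceleration}\label{sec:convex}

Let $\cA W$ list the entries of $W^{(1)}$ above the diagonal, followed by $\mathrm{vec}(W^{(2)\top})$. For $P\in\RR^{m\times n}$ let $\cB P=(0,-\mathrm{vec}\,P)$, so that
\[
\cB^*\cB=I,\qquad \|\cB P\|=\|P\|.
\]
Both relaxations of \eqref{l0} have the form
\begin{equation}\label{relax}
\min_{W\in\cC,\ P}\ F(W,P)=\ip RW+h(P)\qquad\text{s.t.}\quad\cA W+\cB P=0,
\end{equation}
where $h$ is finite and $h-\frac\mu2\|\cdot\|^2$ is convex for some $\mu\ge0$. We absorb $\gamma$ into weights $\omega_{ij}>0$. The $\ell_1$ relaxation has $h(P)=\sum\omega_{ij}|P_{ij}|$ and $\mu=0$. The piecewise quadratic relaxation has
\[
h(P)=\sum\omega_{ij}\varphi(P_{ij}),\qquad
\varphi(x)=\begin{cases}\frac12c_1x^2+b_1x,&x\le0,\\ \frac12c_2x^2+b_2x,&x>0,\end{cases}
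\]
with $c_1,c_2>0$, $b_1<0<b_2$ and $\mu=\min\{c_1,c_2\}\min_{i,j}\omega_{ij}$.

\begin{assumption}\label{ass:attain}
Problem \eqref{relax} has a minimizer $(W^\star,P^\star)$, with value $F^\star$.
\end{assumption}

\begin{remark}
This hypothesis enters \cite{FNZ} through \cite{LZ}, where a saddle point is assumed throughout. It is automatic for both penalties when $C^\top C\succ0$, by \eqref{coercive} below. Without it the rate statement is false; see Section \ref{sec:ex}.
\end{remark}

A convex program with affine equality constraints and finite value has a Lagrange multiplier if some feasible point lies in the relative interior of its domain \cite[Theorem 28.2]{Roc}. Assumption \ref{ass:slater} thus gives $\lambda^\star$ such that
\begin{equation}\label{mult}
F(W,P)+\ip{\lambda^\star}{\cA W+\cB P}\ge F^\star\qquad\text{for all }W\in\cC\text{ and all }P.
\end{equation}

\subsection{Review of the Splitting Scheme}

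Fix $\kappa,\beta_0>0$ and $\theta_0=1$, and let
\[
\alpha_k=\sqrt{\beta_k\theta_k},\qquad
\theta_{k+1}=\frac{\theta_k}{1+\alpha_k},\qquad
\beta_{k+1}=\frac{\beta_k+\mu\alpha_k}{1+\alpha_k},\qquad
\eta_k=(1+\alpha_k)\beta_k+\mu\alpha_k .
\]
The parameter called $\gamma_k$ in \cite{FNZ} equals $\kappa\theta_k$. From arbitrary $W_0,v_0\in\mathbb{S}^p$ and arbitrary $P_0,w_0,\lambda_0$, the algorithms of \cite{FNZ} for \eqref{relax} compute
\begin{equation}\label{scheme}
\left\{\begin{aligned}
v_{k+1}&=\argmin_{v\in\cC}\Big\{\ip{R+\cA^*\lambda_k}{v}+\frac{\alpha_k}{2\theta_k}\|\cA v+\cB w_k\|^2+\frac{\kappa\theta_k}{2\alpha_k}\|v-v_k\|^2\Big\},\\
W_{k+1}&=(W_k+\alpha_kv_{k+1})/(1+\alpha_k),\\
\bar\lambda_{k+1}&=\lambda_k+(\alpha_k/\theta_k)(\cA v_{k+1}+\cB w_k),\\
P_{k+1}&=\mathbf{prox}_{(\alpha_k^2/\eta_k)h}\Big(P_k+\frac{\alpha_k\beta_k}{\eta_k}(w_k-P_k)-\frac{\alpha_k^2}{\eta_k}\cB^*\bar\lambda_{k+1}\Big),\\
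w_{k+1}&=P_{k+1}+(P_{k+1}-P_k)/\alpha_k,\\
\lambda_{k+1}&=\lambda_k+(\alpha_k/\theta_k)(\cA v_{k+1}+\cB w_{k+1}).
\end{aligned}\right.
\end{equation}
Put $t_k=1/\theta_k$ and $a_k=\alpha_k/\theta_k$. Then $\beta_k=a_k\alpha_k$ and $a_k^2=\beta_kt_k$, and the recursions give
\begin{gather}
t_{k+1}=t_k+a_k,\qquad a_{k+1}^2=a_k^2+\mu a_k,\label{ta}\\
t_{k+1}(W_{k+1},P_{k+1})=t_k(W_k,P_k)+a_k(v_{k+1},w_{k+1}).\label{avg}
\end{gather}

\subsection{Convergence Rates}

\begin{lemma}\label{lem:minorant}
For each $k$ there is a quadratic function $q$ with Hessian $\mu I$ such that
\[
q\le h,\qquad q(P_{k+1})=h(P_{k+1}),\qquad\nabla q(w_{k+1})=-\cB^*\lambda_{k+1}.
\]
\end{lemma}

\begin{proof}
The definition of $w_{k+1}$ gives $P_{k+1}-P_k=\alpha_k(w_{k+1}-P_{k+1})=\frac{\alpha_k}{1+\alpha_k}(w_{k+1}-P_k)$. By optimality in the proximal step, some $\xi\in\partial h(P_{k+1})$ therefore satisfies
\begin{align*}
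\xi+\cB^*\bar\lambda_{k+1}
&=\frac{\beta_k}{\alpha_k}(w_k-P_k)-\frac{(1+\alpha_k)\beta_k+\mu\alpha_k}{\alpha_k^2}(P_{k+1}-P_k)\\
&=a_k(w_k-w_{k+1})-\mu(w_{k+1}-P_{k+1}).
\end{align*}
Since $\cB^*\cB=I$, we have $a_k(w_k-w_{k+1})=\cB^*(\bar\lambda_{k+1}-\lambda_{k+1})$. Hence $\xi+\mu(w_{k+1}-P_{k+1})=-\cB^*\lambda_{k+1}$. Take
\[
q(Y)=h(P_{k+1})+\ip\xi{Y-P_{k+1}}+\tfrac\mu2\|Y-P_{k+1}\|^2,
\]
which lies below $h$ because $h-\frac\mu2\|\cdot\|^2$ is convex.
\end{proof}

The last property says that $w_{k+1}$ minimizes $q(w)+\ip{\lambda_k}{\cB w}+\frac{a_k}2\|\cA v_{k+1}+\cB w\|^2$. So $(v,w,\lambda)$ makes a proximal ADMM step, and the usual square can be completed.

\begin{lemma}\label{lem:energy}
For every feasible pair $(W,P)$ of \eqref{relax}, the following sequence is nonincreasing:
\[
E_k=t_k\big(F(W_k,P_k)-F(W,P)\big)+\tfrac12\big(\kappa\|v_k-W\|^2+a_k^2\|w_k-P\|^2+\|\lambda_k\|^2\big).
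\]
\end{lemma}

\begin{proof}
Write $a=a_k$, $e=a\cA(v_{k+1}-W)$, $s=a\cB(w_k-P)$ and $s'=a\cB(w_{k+1}-P)$. Optimality of $v_{k+1}$ gives
$\ip{aR+a\cA^*\bar\lambda_{k+1}+\kappa(v_{k+1}-v_k)}{v_{k+1}-W}\le0$. With \eqref{avg}, this yields
\[
t_{k+1}\ip R{W_{k+1}}-t_k\ip R{W_k}\le a\ip RW-\ip{\bar\lambda_{k+1}}e+\tfrac\kappa2\big(\|v_k-W\|^2-\|v_{k+1}-W\|^2\big).
\]
Next apply convexity of $q$ to \eqref{avg}, and expand $q(P)\le h(P)$ about $w_{k+1}$. By Lemma \ref{lem:minorant},
\[
t_{k+1}h(P_{k+1})-t_kh(P_k)\le a\,q(w_{k+1})\le a\,h(P)-\ip{\lambda_{k+1}}{s'}-\tfrac{\mu a}2\|w_{k+1}-P\|^2 .
\]
Since $(W,P)$ is feasible, $\bar\lambda_{k+1}=\lambda_k+e+s$ and $\lambda_{k+1}=\lambda_k+e+s'$. Expanding both sides shows that
\[
2\ip{\bar\lambda_{k+1}}e+2\ip{\lambda_{k+1}}{s'}=\|\lambda_{k+1}\|^2-\|\lambda_k\|^2+\|s'\|^2-\|s\|^2+\|e+s\|^2 .
\]
Add the two inequalities and substitute this identity. As $\cB$ is an isometry and $a^2+\mu a=a_{k+1}^2$, the result is $E_{k+1}\le E_k-\frac12\|e+s\|^2$.
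\end{proof}

\begin{theorem}[Propositions 2 and 4 of \cite{FNZ}]\label{thm:rate}
Under Assumptions \ref{ass:slater} and \ref{ass:attain}, there are constants $C_1,C_2$ such that, for all $k$,
\begin{equation}\label{rates}
\|\cA W_k+\cB P_k\|\le C_1\theta_k,\qquad|F(W_k,P_k)-F^\star|\le C_2\theta_k .
\end{equation}
Moreover, with $\nu=\min\{1,\beta_0,\mu\}$,
\[
\theta_k\le\min\big\{(1+\sqrt{\beta_0}\,k)^{-1},\ (1+\sqrt\nu\,k/3)^{-2}\big\}.
\]
In particular, $\theta_k\le9/(\mu k^2)$ when $0<\beta_0=\mu\le1$.
\end{theorem}

\begin{proof}
Let $r_k=\cA W_k+\cB P_k$. By \eqref{avg}, the sequences $t_kr_k$ and $\lambda_k$ have the same increments, so $t_kr_k-\lambda_k$ is constant. Also by \eqref{avg}, the matrix $W_k+\theta_k(W^\star-W_0)$ is a convex combination of $W^\star,v_1,\dots,v_k$, so it lies in $\cC$. Apply \eqref{mult} to this matrix and $P_k$, and apply Lemma \ref{lem:energy} to $(W^\star,P^\star)$. We obtain
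\[
-c-\ip{\lambda^\star}{\lambda_k}\ \le\ t_k\big(F(W_k,P_k)-F^\star\big)\ \le\ E_0-\tfrac12\|\lambda_k\|^2,
\]
where $c=\ip{\lambda^\star}{r_0-\lambda_0}+\ip{R+\cA^*\lambda^\star}{W^\star-W_0}$. Comparing the outer terms shows that $\lambda_k$ is bounded. Hence the middle term and $t_kr_k$ are bounded, which is \eqref{rates}.

By \eqref{ta}, $a_k^2=\beta_0+\mu(t_k-1)\ge\max\{\beta_0,\nu t_k\}$. Thus $t_{k+1}\ge t_k+\sqrt{\beta_0}$. Since $\nu\le1\le t_k$, also $t_{k+1}\ge t_k+\sqrt{\nu t_k}\ge(\sqrt{t_k}+\sqrt\nu/3)^2$. Induction from $t_0=1$ gives the bounds on $\theta_k$.
\end{proof}

\begin{remark}
The objective in \cite{FNZ} also contains the indicator function of $\cC$, so it is finite at the initial point only if $W_0\in\cC$. In that case \eqref{avg} keeps every $W_k$ in $\cC$, and the two objectives agree along the iteration.
\end{remark}

\section{Direct Treatment of the $\ell_0$-Penalty}\label{sec:l0}

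As in the corresponding section of \cite{FNZ}, we add the following to Assumption \ref{ass:slater}.

\begin{assumption}
$C^\top C\succ0$.
\end{assumption}

Then $R\succ0$, and
\begin{equation}\label{coercive}
\ip RW\ge\lambda_{\min}(R)\operatorname{Tr}W\ge\lambda_{\min}(R)\|W\|\qquad\text{for }W\succeq0 .
\end{equation}
Let $\pi(W)\in\RR^{mn}_+$ list the absolute values of the entries of $W^{(2)\top}$. The map $\pi$ is $1$-Lipschitz and has convex components. For $\sigma>0$ define
\[
f_\sigma(x)=\sum_{j=1}^{mn}\big(1-e^{-x_j/\sigma}\big),\qquad
H_\sigma(W)=\ip RW+\gamma f_\sigma(\pi(W)).
\]
Both $H_\sigma$ and $H$ are regarded as functions on $\cX$. Each $H_\sigma$ is continuous, and its sublevel sets are compact by \eqref{coercive}.

\begin{theorem}[Theorem 3 of \cite{FNZ}]\label{thm:approx}
For every sequence $\sigma_i\downarrow0$:
\begin{enumerate}
\item $\inf H_{\sigma_i}\to\inf H$.
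\item The sets $\argmin H_{\sigma_i}$ are all nonempty, they lie in one bounded set, and $\limsup_i(\argmin H_{\sigma_i})\subseteq\argmin H$.
\item If $\epsilon_i\downarrow0$ and $W_i$ is an $\epsilon_i$-minimizer of $H_{\sigma_i}$, then $(W_i)$ is bounded and each of its cluster points minimizes $H$.
\end{enumerate}
\end{theorem}

\begin{proof}
The functions $H_{\sigma_i}$ attain their minima and increase pointwise to $H$. Hence $\min H_{\sigma_i}$ increases to some $c\le\inf H<\infty$. The sets
\[
K_i=\{W\in\cX:\ H_{\sigma_i}(W)\le c+\epsilon_i\}
\]
are nonempty, compact and decreasing, so their intersection is nonempty. That intersection is $\{W\in\cX:H(W)\le c\}$. Therefore $c=\min H$, which is item 1, and $\bigcap_iK_i=\argmin H$.

Every $\epsilon_i$-minimizer of $H_{\sigma_i}$ lies in $K_i$. Thus $(W_i)$ stays in $K_1$ and its cluster points lie in every $K_i$. This is item 3, and the case $\epsilon_i=0$ gives item 2.
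\end{proof}

To minimize $H_\sigma$ for a fixed $\sigma$, \cite{FNZ} introduces weights $y$. On $\cD=\cX\times\RR^{mn}_+$ put
\[
G(W,y)=\ip RW+\gamma\psi(y)+\gamma\ip y{\pi(W)},\qquad
\psi(y)=\sup_x\{f_\sigma(x)-\ip yx\}.
\]
This is the objective of problem $(\mathbf{P}'_\sigma)$ in \cite{FNZ}. The supremum may be taken over $\RR^{mn}$ or over $\RR^{mn}_+$. In either case $\psi$ is finite, nonnegative, convex and lower semicontinuous on $\RR^{mn}_+$. So $G$ is nonnegative, lower semicontinuous, and convex in each block. By the definition of $\psi$ we have $G(W,y)\ge H_\sigma(W)$. Since $f_\sigma$ is concave, equality holds at $y=\nabla f_\sigma(\pi(W))$.

For a proximal parameter $\tau>0$ (called $\lambda$ in \cite{FNZ}), the BSUM algorithm alternates the steps
\begin{equation}\label{bsum}
y_k\in\argmin_{y\ge0}G(W_k,y),\qquad
W_{k+1}=\argmin_{W\in\cX}\Big\{G(W,y_k)+\frac1{2\tau}\|W-W_k\|^2\Big\}.
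\end{equation}
Apart from at most two initial points, its iterates are $Z_k=(W_k,y_k)$ and $(W_{k+1},y_k)$.

\begin{definition}
A point $\bar Z\in\cD$ is stationary if $\liminf_{\epsilon\downarrow0}\big(G(\bar Z+\epsilon\Delta)-G(\bar Z)\big)/\epsilon\ge0$ whenever $\bar Z+\Delta\in\cD$. It is a coordinatewise minimizer if $G(\bar Z+\Delta)\ge G(\bar Z)$ for every such $\Delta$ that changes only $W$ or only $y$.
\end{definition}

\begin{theorem}[Theorems 4 and 5 of \cite{FNZ}, without regularity]\label{thm:bsum}
Let $L=(\gamma+1/\tau)/2$. Every cluster point $\bar Z$ of the iterates of \eqref{bsum} satisfies
\begin{equation}\label{quad}
G(Z)\ge G(\bar Z)-L\|Z-\bar Z\|^2\qquad\text{for all }Z\in\cD,
\end{equation}
and is both a stationary point and a coordinatewise minimizer of $G$. The values $H_\sigma(W_k)$ decrease to a limit. If this limit is $\min H_\sigma$, then every cluster point of $(W_k)$ minimizes $H_\sigma$.
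\end{theorem}

\begin{proof}
By \eqref{bsum}, for every $W\in\cX$,
\begin{equation}\label{descent}
G(Z_{k+1})+\frac1{2\tau}\|W_{k+1}-W_k\|^2\le G(W,y_k)+\frac1{2\tau}\|W-W_k\|^2 .
\end{equation}
Taking $W=W_k$ shows that $G(Z_k)=H_\sigma(W_k)$ decreases to some $\ell\ge0$ and that $W_{k+1}-W_k\to0$. The last assertion follows by continuity of $H_\sigma$. It also follows that $\bar Z$ is a cluster point of $(Z_k)$, and $G(\bar Z)\le\ell$ by lower semicontinuity.

For any $Z=(W,y)\in\cD$, the definition of $G$ gives the four-point identity
\[
G(W,y)=G(W,y_k)+\big[G(W_k,y)-G(W_k,y_k)\big]+\gamma\ip{y-y_k}{\pi(W)-\pi(W_k)}.
\]
The first term is at least $\ell-\|W-W_k\|^2/(2\tau)$ by \eqref{descent}. The bracket is nonnegative by the choice of $y_k$. The last term is at least $-\gamma\|y-y_k\|\|W-W_k\|\ge-\frac\gamma2\|Z-Z_k\|^2$. Hence
\[
G(Z)\ge\ell-L\|Z-Z_k\|^2\qquad\text{for all }k,
\]
and \eqref{quad} follows along a subsequence converging to $\bar Z$.

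If $\bar Z+\Delta\in\cD$ and $0<\epsilon\le1$, then \eqref{quad} gives $\big(G(\bar Z+\epsilon\Delta)-G(\bar Z)\big)/\epsilon\ge-L\epsilon\|\Delta\|^2$. When $\Delta$ changes only one block, convexity bounds this quotient above by $G(\bar Z+\Delta)-G(\bar Z)$. Letting $\epsilon\downarrow0$ proves stationarity and coordinatewise minimality.
\end{proof}

\section{An Example without a Minimizer}\label{sec:ex}

This example is not used above. It shows that Assumption \ref{ass:attain} cannot be removed from Theorem \ref{thm:rate}. Take $n=2$, $m=M=1$, $h=\|\cdot\|_1$ and
\[
A=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\qquad B_2=\begin{bmatrix}1\\0\end{bmatrix},\qquad B_1=I_2,\qquad C=0,\qquad D=1.
\]
The matrix $A$ is Hurwitz, and $W^{(1)}=I_2$, $W^{(2)\top}=(-1,0)$, $W^{(3)}=2$ is strictly feasible. So Assumptions 1--3 of \cite{FNZ} hold. In terms of scalar entries, $F(W,P)=W_{33}+\|P\|_1$, and every $W\in\cC$ satisfies
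\begin{equation}\label{example}
W_{12}+W_{13}\le-\tfrac12,\qquad W_{11}W_{33}\ge W_{13}^2 .
\end{equation}
Feasible pairs have $W_{12}=0$, and hence $F>\frac12$. For $b\ge\frac12$, the choice $W^{(1)}=bI_2$, $W^{(2)\top}=P=(-\frac12,0)$, $W^{(3)}=1/(4b)$ is feasible. Thus the infimum is $F^\star=\frac12$, and it is not attained.

Start \eqref{scheme} from any $W_0\in\cC$, and suppose that \eqref{rates} holds. The residual bound and \eqref{example} give $|(W_k)_{13}|\ge\frac12-\mathcal{O}(\theta_k)$ and $\|P_k\|_1\ge\frac12-\mathcal{O}(\theta_k)$. The objective bound then gives $(W_k)_{33}=\mathcal{O}(\theta_k)$. By \eqref{example}, $(W_k)_{11}$ is eventually at least a positive multiple of $t_k$.

However, Lemma \ref{lem:energy} does not use Assumption \ref{ass:attain}. Applied to any feasible pair, together with $F(W_k,P_k)\ge0$, it gives $\|v_k\|=\mathcal{O}(\sqrt{t_k})$. Hence $\|W_k\|=\mathcal{O}(\sqrt{t_k})$ by \eqref{avg}. This is a contradiction, since $t_k\to\infty$.

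\section{Conclusion}

The three parts of the main result of \cite{FNZ} follow from a completed square, a chain of compact sets and a four-point identity. The direct proofs also clarify two hypotheses. Regularity can be removed from the stationarity theorem, whereas the existence of a minimizer cannot be removed from the rate theorem.

\end{document}
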